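\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\OP}{O_{\PP}}
\newcommand{\oP}{o_{\PP}}
\newcommand{\cD}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\cP}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ut}{\underline t}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{\bf Conditional least squares estimation for the $\mathit{AD}(1,n)$ model with an arbitrary drift matrix}
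\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the conditional least squares estimator of the drift of the affine diffusion $\mathit{AD}(1,n)$, in every dimension and with no assumption on the spectrum or the Jordan form of the drift matrix. We give a necessary and sufficient condition for the drift matrix to be estimated consistently. When it holds, we obtain the rates and the limit distribution of the whole estimator. When it fails, we identify the limit of the estimated matrix. All these results hold for continuous time observations, and for discrete time observations whose step tends to zero arbitrarily slowly. They extend the theorems of Ben Alaya, Dahbi and Fathallah from three special regimes to all regimes, and correct the supercritical theorem for $n\ge2$.
\end{abstract}

\section{Introduction}
Affine diffusions, characterized by Duffie, Filipovi\'c and Schachermayer \cite{DFS}, include the Vasicek, Cox--Ingersoll--Ross (CIR) and Heston models. We consider the subclass $\mathit{AD}(1,n)$ of \cite{BDF1}. With $d=n+1$, it consists of the strong solutions $Z=(Y,X)^\tp$ in $\R_+\times\R^n$ of
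\begin{equation}\label{model}
\begin{cases}
\mathrm dY_t=(a-bY_t)\dd t+\rho_{11}\sqrt{Y_t}\dd B^1_t,\\
\mathrm dX_t=(m-\kappa Y_t-\theta X_t)\dd t+\sqrt{Y_t}\,\tilde\rho\dd B_t.
\end{cases}
\end{equation}
Here $B$ is a $d$-dimensional Brownian motion, $\rho$ is a lower triangular $d\times d$ matrix with positive diagonal, and $\tilde\rho$ consists of its last $n$ rows. The initial value is independent of $B$ and $Y_0>0$. Throughout the paper $a>0$, while $b\in\R$, $m,\kappa\in\R^n$ and the real $n\times n$ matrix $\theta$ are arbitrary.

The conditional least squares estimator (CLSE) of the drift was studied by Overbeck and Ryd\'en \cite{OR} for the ergodic CIR process, and by Barczy et al.\ \cite{BDLP} for a critical two-factor model. For $n=1$, Bolyog and Pap \cite{BP} treated the subcritical case, one critical case and one supercritical case.

Ben Alaya, Dahbi and Fathallah \cite{BDF2} stated limit theorems for general $n$ in the corresponding three regimes:
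\begin{itemize}
\item $b>0$ and $\theta$ is diagonalizable and positive definite;
\item $b=0$, $\kappa=0$ and $\theta=0$;
\item $\theta$ is diagonalizable, $\lambda_{\max}(\theta)<b<0$, and $(m,\kappa)$ satisfies a sign condition.
\end{itemize}
For observations at the times $k\Delta_N$, $k\le N$, they assume $N\Delta_N^2\to0$ in the first two regimes. In the third, their assumption forces $N\Delta_N=o(\log(1/\Delta_N))$.

In this paper we remove the restrictions on $(b,m,\kappa,\theta)$ and on the speed at which $\Delta_N$ tends to zero. Theorems \ref{thm+} and \ref{thm-} give the asymptotic behavior of the continuous CLSE for $b\ge0$ and $b<0$, respectively. Theorem \ref{thmC} deduces that the CLSE of $(b,\kappa,\theta)$ is weakly consistent if and only if the following condition holds.
\begin{itemize}
\item[(C)] If $b\ge0$: each eigenvalue of $\theta$ with negative real part has geometric multiplicity one.

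If $b<0$: all eigenvalues of $\theta$ have real part at most $b/2$, those with real part $b/2$ are algebraically simple, and each eigenvalue of $\left[\begin{smallmatrix}b&0\\ \kappa&\theta\end{smallmatrix}\right]$ has geometric multiplicity one.
\end{itemize}
Theorem \ref{thmD} transfers all these results to the discrete CLSE under the sole conditions $\Delta_N\to0$ and $N\Delta_N\to\infty$. It also gives the exact step condition for the linearized estimator used in \cite{BDF2}. Our results show that the supercritical theorem of \cite{BDF2} does not hold as stated when $n\ge2$, see Remark \ref{remsuper}. When $b\ge0$ and (C) fails, we determine the random limit of the estimator of $(b,\kappa,\theta)$, but we do not study the fluctuations around it or the estimator of $m$.

Several ideas come from linear autoregression. The separate treatment of stable, unit and explosive roots goes back to Anderson \cite{An}, Lai and Wei \cite{LW} and Chan and Wei \cite{CW}; see Basak and Lee \cite{BL} for Ornstein--Uhlenbeck processes. Nielsen \cite{Ni} and Phillips and Magdalinos \cite{PM} showed that repeated explosive roots make least squares inconsistent, because they create regressors driven by the future noise. The second part of Theorem \ref{thm+} is the counterpart of their result. The threshold at half the growth rate is classical for multitype branching processes, see \cite{KS,BPP}. The use of the exact conditional mean to avoid step conditions is known for scalar ergodic diffusions, see for instance Ning and Shimizu \cite{NS}. The main new points here are the analysis of arbitrary Jordan structures under exponentially growing noise, including on the threshold, and a discretization bound valid in all regimes at once.

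Section 2 fixes the notation and decomposes the process. Sections 3 and 4 deal with continuous and discrete time observations. Appendix A contains the moment estimates, and Appendix B some classical results and two non-degeneracy lemmas.

\section{Preliminary}
We write $|F|$ for the Frobenius norm of a complex matrix $F$, $F^*$ for its conjugate transpose, and $e_i$ for the canonical basis vectors. Empty blocks of a matrix are omitted. The positive constants $C$ and $\epsilon$ may change from line to line. Limits are taken as $T\to\infty$, and $T':=T-\sqrt T$. The augmented filtration of $(Z_0,B)$ is $(\mathcal F_t)$. In the proofs $Z_0$ is deterministic. The general case follows by conditioning and dominated convergence.

In limit distributions, $B^0$ is a real $d$-dimensional Brownian motion. For $\omega>0$, $B^\omega$ is a complex one, that is, $(B'+\ii B'')/\sqrt2$ with $B',B''$ independent real Brownian motions. These processes are independent of each other and of $Z$, and $B^{-\omega}:=\overline{B^\omega}$.

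Put
\[
\mu=\begin{bmatrix}a\\ m\end{bmatrix},\quad A=-\begin{bmatrix}b&0\\ \kappa&\theta\end{bmatrix},\quad \Theta=[\mu\ \ A],\quad \Sigma=\rho\rho^\tp,\quad M_t=\int_0^t\sqrt{Y_s}\,\rho\dd B_s.
\]
For $z\in\mathbb C^d$ let $\tilde z=(1,z)^\tp$ and $\iota z=(0,z)^\tp$, and put $\cA=\iota\Theta$. Thus $F\iota$ is the matrix $F$ without its first column, and \eqref{model} reads
\[
\mathrm dZ_t=\Theta\tilde Z_t\dd t+\mathrm dM_t,\qquad\text{or}\qquad \mathrm d\tilde Z_t=\cA\tilde Z_t\dd t+\iota\dd M_t.
\]
We allow $n=0$, in which case $Z=Y$. Let $\gamma=\max(-b,0)/2$ and
\[
(v_T,s_T)=(1,\sqrt T)\ \text{ if }b>0,\qquad (T\vee1,\,T)\ \text{ if }b=0,\qquad (e^{2\gamma T},e^{\gamma T})\ \text{ if }b<0.
\]
These are the orders of $Y_T$ and of $M_T$.

An eigenvalue $\lambda$ of $A$ is called \emph{small} if $\re\lambda<\gamma$, \emph{large} if $\re\lambda>\gamma$, \emph{resonant} if $\re\lambda=\gamma>0$, and \emph{neutral} if $\re\lambda=\gamma=0$. Let $P_\lambda$ be its spectral projection and $J_\lambda=(A-\lambda)P_\lambda$. We set $P_0=0$ if $A$ is invertible. Let $P_-$ be the sum of the $P_\lambda$ over the small eigenvalues, $P_+$ the sum over the large and resonant ones, and $P=P_-+P_+$. These three matrices are real. We center the process by setting
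\[
c=-\sum_{\lambda\neq0}(\lambda+J_\lambda)^{-1}P_\lambda\mu,\qquad \bar Z=Z-c,\qquad\text{so that}\quad \mathrm d\bar Z_t=(P_0\mu+A\bar Z_t)\dd t+\mathrm dM_t.
\]
For large $\lambda$, the martingale $\xi^\lambda_T=e^{-AT}P_\lambda\bar Z_T$ converges a.s.\ to a limit $\xi^\lambda$, see Lemma \ref{lemxi}. We write $\xi$ for the family of these limits.

Define
\[
\Gamma(u)=e^{Au}P_-\mathbf 1_{\{u>0\}}-e^{Au}P_+\mathbf 1_{\{u\le0\}},\qquad x_t=P_-\E(\bar Z_t),
\]
\[
V_t=\int_0^t\Gamma(t-s)\dd M_s,\qquad U_t=\int_0^T\Gamma(t-s)\dd M_s,\qquad t\le T.
\]
The process $U$ depends on $T$ and is not adapted. Throughout, $g$ denotes a deterministic measurable real function, which may depend on $T$, with $|g|\le1$. Put
\begin{equation}\label{IT}
I_T(g)=\int_0^Tg_t\dd M_t\,V_t^\tp+\int_0^T\!\!\int_0^sg_t\dd M_t\,\big(\Gamma(t-s)\dd M_s\big)^\tp-\Sigma P_+^\tp\int_0^Tg_tY_t\dd t.
\end{equation}
The entries of the first two terms are iterated It\^o integrals.

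\begin{lemma}
For $t\le T$ we have
\begin{align}
P\bar Z_t&=e^{A(t-T)}P_+\bar Z_T+x_t+U_t,\label{dec}\\
\int_0^Tg_t\dd M_t\,(P\bar Z_t)^\tp&=\int_0^Tg_t\dd M_t\,(e^{A(t-T)}P_+z)^\tp\Big|_{z=\bar Z_T}+\int_0^Tg_t\dd M_t\,x_t^\tp+I_T(g).\label{decint}
\end{align}
\end{lemma}
\begin{proof}
Variation of constants gives $P_-\bar Z_t=x_t+V_t$ and $P_+\bar Z_t=e^{At}\eta_t$, where $\mathrm d\eta_t=e^{-At}P_+\dd M_t$. This proves \eqref{dec}. Each entry of $\int_0^T g_t\dd M_t\,(P_+\bar Z_t)^\tp$ is a sum of terms $\int_0^T\eta^k\dd\beta$ with $\beta_t=\int_0^tg_s(e^{As})_{jk}\dd M_s^i$. Now
\[
\int_0^T\eta^k\dd\beta=\eta_T^k\beta_T-\int_0^T\beta\dd\eta^k-\langle\beta,\eta^k\rangle_T.
\]
After summation, these terms give the first term of \eqref{decint} and the last two terms of \eqref{IT}.
\end{proof}

\section{CLSE based on continuous time observations}
The CLSE $\hat\Theta_T$ of \cite{BP,BDF2} regresses $\mathrm dY$ on $(1,Y)$ and $\mathrm dX$ on $(1,Y,X)$ over $[0,T]$. Let
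\[
G_T=\int_0^T\tilde Z_t\tilde Z_t^\tp\dd t,\qquad h_T(g)=\int_0^Tg_t\dd M_t\,\tilde Z_t^\tp,\qquad h_T=h_T(1),\qquad E_T=h_TG_T^{-1}.
\]
The matrix $G_T$ is a.s.\ invertible, because $\langle Z\rangle_T=\Sigma\int_0^TY_t\dd t$ is positive definite. The last $n$ rows of $\hat\Theta_T-\Theta$, namely
\[
[\,\hat m_T-m\quad \kappa-\hat\kappa_T\quad\theta-\hat\theta_T\,],
\]
are the last $n$ rows of $E_T$. The first row is $[\,\hat a_T-a\ \ \ b-\hat b_T\,]$ completed by zeros, and this pair is the matrix $E_T$ of the model with $n=0$. It is therefore enough to study $E_T$ for all $n\ge0$. The convergences for $n$ and for $0$ hold jointly, since the proofs express both errors through the same jointly convergent quantities.

\subsection{The normalizing matrices}
Fix an eigenvalue $\lambda$ of algebraic multiplicity $p$ and write $J=J_\lambda$. The \emph{height} of a nonzero row $\ell=\ell P_\lambda$ is the least $\nu$ such that $\ell J^\nu=0$. Choose a basis $\ell_1,\dots,\ell_p$ of the row space of $P_\lambda$ which is a union of Jordan chains $\ell,\ell J,\dots,\ell J^{\nu-1}$, and let $\nu_i$ be the height of $\ell_i$. We take real bases for real eigenvalues and conjugate bases for conjugate ones. Note that
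\begin{equation}\label{indep}
\text{for each $\nu$, the rows $\ell_iJ^{\nu-1}$ with $\nu_i=\nu$ are linearly independent.}
\end{equation}
If $\lambda$ is not neutral, we order the basis and define an integer $q=q_\lambda$ as follows.
\begin{itemize}
\item If $\lambda$ is small, $q=0$.
\item If $\lambda$ is large, $q$ is the maximal length of a chain, and $\ell_i=\ell_1J^{i-1}$ for $i\le q$.
\item If $\lambda$ is resonant, $\nu_1\ge\dots\ge\nu_p$ and $q=\max\{i:\nu_i\ge i\}$.
\end{itemize}
Let $\ell'$ be the matrix with rows $\ell_1,\dots,\ell_q$, and $\ell''$ the matrix of the remaining rows. Split the matrix $\cK(z)=(\ell_iJ^{j-1}z)_{i\le p,\,j\le q}$ in the same way into $\cK'(z)$ and $\cK''(z)$. Put
\[
D_T^\lambda=\cK'(\bar Z_T)^{-1}\ell',\qquad \Pi^\lambda_T=\ell''-\cK''(\bar Z_T)D^\lambda_T,\qquad \phi^\lambda(u)=\Big(\frac{u^{j-1}e^{\lambda u}}{(j-1)!}\Big)_{j\le q}.
\]
Let $\psi^\lambda$ be defined as $\phi^\lambda$ but with $j\le p$. We obtain $D_T$, $\Pi_T$ and $\phi$ by stacking over all non-neutral eigenvalues, and $\psi$ by stacking over the large and resonant ones. The rows of $D_T$ select the regressors that behave like the deterministic functions $\phi$. The rows of $\Pi_T$ select those that have the size of the noise.

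The limit $\Pi$ of $\Pi_T$ has the blocks $\Pi^\lambda=\ell''-R^\lambda\ell'$, where $R^\lambda$ is empty for small $\lambda$, and $R^\lambda=\cK''(\xi^\lambda)\cK'(\xi^\lambda)^{-1}$ for large $\lambda$. For resonant $\lambda=\gamma+\ii\omega$ and a basis row $\ell$ of height $\nu$, put
\[
\zeta(\ell)=\int_0^1\frac{(1-s)^{\nu-1}}{(\nu-1)!}\,\ell J^{\nu-1}\rho\dd B_s^\omega,\qquad \zeta(0)=0.
\]
Split the matrix $(\zeta(\ell_iJ^{j-1}))_{i\le p,\,j\le q}$ into $\zeta'$ and $\zeta''$ as above. Then $R^\lambda_{ik}=(\zeta''\zeta'^{-1})_{ik}\mathbf 1_{\{\nu_i=\nu_k\}}$ for $k\le q<i$.

\begin{lemma}\label{lemK}
The matrix $\Pi$ is a.s.\ well defined and of full row rank, and $\Pi\xi^\lambda=0$ for all large $\lambda$. The matrices $D_T$ and $\Pi_T$ are defined with probability tending to one. Moreover:
\begin{enumerate}
\item[(i)] $\sqrt{v_T}\,D_T\cP0$, and $D_T=\OP(e^{-\epsilon T})$ if $b\ge0$.
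\item[(ii)] There is a matrix $\varrho_T=\oP(1)$, which vanishes if $b\ge0$, such that for all $u$
\[
\begin{bmatrix}v_T^{-1/2}\Pi_T\\ D_T\end{bmatrix}e^{Au}P_+\bar Z_T=\begin{bmatrix}0\\ \phi(u)\end{bmatrix}+\varrho_T\psi(u).
\]
\item[(iii)] $(\xi,\Pi_T)\cD(\xi,\Pi)$, and $(\xi,\Pi_T)$ differs by $\oP(1)$ from an $\mathcal F_{T'}$-measurable variable. If there is no resonant eigenvalue, then $\Pi_T\to\Pi$ a.s.
\end{enumerate}
\end{lemma}
\begin{proof}
We treat each eigenvalue separately. There is nothing to prove for the small ones. Put $z_j=J^{j-1}P_\lambda\bar Z_T$, so that $e^{Au}P_\lambda\bar Z_T=\sum_{j\le p}\psi^\lambda_j(u)z_j$. By construction, $D_T^\lambda z_j=e_j$ and $\Pi^\lambda_Tz_j=0$ for $j\le q$. Hence (ii) only concerns the indices $j>q$. The rows of $\ell''-R\ell'$ are linearly independent for any $R$.

Let $\lambda$ be large. Then $z_j=0$ for $j>q$. The matrix $\cK'(\xi^\lambda)$ vanishes below its antidiagonal, whose entries all equal $\ell_q\xi^\lambda$. It is therefore a.s.\ invertible by Lemma \ref{lemxi}. Since $J^q=0$, we have $\cK(\bar Z_T)=\cK(\xi^\lambda_T)e^{(\lambda+H)T}$, where $H$ is the $q\times q$ lower shift matrix. Consequently,
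\[
D^\lambda_T=e^{-(\lambda+H)T}\cK'(\xi_T^\lambda)^{-1}\ell',\qquad \Pi_T^\lambda=\ell''-\cK''(\xi^\lambda_T)\cK'(\xi^\lambda_T)^{-1}\ell'.
\]
As $\xi_T^\lambda\to\xi^\lambda$ and $\Pi^\lambda_T\xi^\lambda_T=0$, all the assertions on this block follow.

Let $\lambda=\gamma+\ii\omega$ be resonant. We first show that $\det\zeta'\ne0$ a.s. By \eqref{indep} and the linear independence of the powers of $1-s$, the Gaussian vector $(\zeta(\ell_i))_{i\le p}$ has a density, on $\R^p$ if $\omega=0$ and on $\mathbb C^p$ otherwise. So it suffices to show that $\det\zeta'$ is a nonzero polynomial in these variables.

Number the chains that meet $\{\ell_1,\dots,\ell_q\}$. The $k$-th one, starting at $\ell_{(k)}$ say, contributes its first $n_k$ elements, and $\sum_k n_k=q$. Its length is at least $\nu_q\ge q$. Give the value $1$ to the variables $\zeta(\ell_{(k)}J^{n_1+\dots+n_k-1})$ and the value $0$ to all others. For $0\le r<n_k$, the row of $\zeta'$ indexed by $\ell_{(k)}J^r$ then has a single nonzero entry, in column $n_1+\dots+n_k-r$. Thus $\zeta'$ is a permutation matrix, and the polynomial is nonzero.

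Let $W_t=e^{bt}Y_t$, which converges to $W>0$ by (B1) in Appendix B. For a basis row $\ell$ of height $\nu$,
\[
e^{-\lambda T}\ell\bar Z_T=\ell e^{JT}\bar Z_0+\int_0^T\ell e^{J(T-s)}e^{-\ii\omega s}\sqrt{W_s}\,\rho\dd B_s.
\]
By It\^o's isometry, we make an error $\oP(T^{\nu-1/2})$ if we keep only the highest power of $T-s$, restrict the integral to $[\sqrt T,T']$ and replace $W_s$ by $W_{\sqrt T}$. Hence
\[
T^{\frac12-\nu}e^{-\lambda T}\ell\bar Z_T=\sqrt W\,\frac1{\sqrt T}\int_{\sqrt T}^{T'}\frac{(1-s/T)^{\nu-1}}{(\nu-1)!}e^{-\ii\omega s}\ell J^{\nu-1}\rho\dd B_s+\oP(1).
\]
These Wiener integrals are $\mathcal F_{T'}$-measurable and independent of $\mathcal F_{\sqrt T}$. By the Riemann--Lebesgue lemma applied to their covariances, once divided by $\sqrt T$ they converge in distribution to the $\zeta(\ell)$, jointly over all resonant eigenvalues and jointly with $\xi$. We obtain
\[
\ell_iz_j=\sqrt W e^{\lambda T}\,T^{\nu_i+\frac12}\,\zeta_{T,ij}\,T^{-j},\qquad (\zeta_{T,ij})_{i,j\le p}\cD(\zeta(\ell_iJ^{j-1}))_{i,j\le p}.
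\]
Now $\nu_i\ge q$ for $i\le q$, and $\nu_i\le q$ for $i>q$. Factoring out the powers of $T$ by rows and by columns gives
\[
e^{\gamma T}D^\lambda_T=\OP(T^{-1/2}),\qquad D^\lambda_Tz_j=\OP(T^{q-j}),\qquad e^{-\gamma T}\Pi^\lambda_Tz_j=\OP(T^{q+\frac12-j})\qquad(j>q).
\]
It also shows that the $(i,k)$ entry of $\cK''(\bar Z_T)\cK'(\bar Z_T)^{-1}$ is $T^{\nu_i-\nu_k}(\zeta_T''\zeta_T'^{-1})_{ik}$, where $\nu_i\le\nu_k$. This proves (i)--(iii).
\end{proof}

\subsection{Subcritical or critical CIR component}
Let $b\ge0$. The component $X$ may still be critical or supercritical. Let $\Omega$ consist of $0$ and of the numbers $\omega$ for which $\ii\omega$ is a neutral eigenvalue. Put
\[
\Xi=\int_\R\Gamma(u)\Sigma\Gamma(u)^\tp\dd u,\qquad \Xi_-=\int_0^\infty\Gamma(u)\Sigma\Gamma(u)^\tp\dd u.
\]
The limit involves a process $\cY$ on $[0,1]$, the martingales $\cM^\omega_t=\int_0^t\sqrt{\cY_s}\,\rho\dd B^\omega_s$, a $d\times d$ martingale $\mathcal Q$, and a noise $\mathrm d\cM^\circ$ on $\R_-$. They are defined as follows.
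\begin{itemize}
\item If $b>0$, then $\cY\equiv a/b$. The pair $(\cM^0,\mathcal Q)$ is a Brownian motion independent of $(B^\omega)_{\omega\neq0}$, with
\[
\E(\mathcal Q_1^{ij}\mathcal Q_1^{kl})=\Sigma_{ik}\lim_{t\to\infty}\E(Y_tV^j_tV^l_t),\qquad \E(\cM_1^{0,i}\mathcal Q_1^{kl})=\Sigma_{ik}\lim_{t\to\infty}\E(Y_tV_t^l).
\]
Independently, $\mathrm d\cM^\circ_u=\sqrt{Y^\circ_u}\,\rho\dd B^\circ_u$, where $B^\circ$ is a two-sided Brownian motion and $Y^\circ$ is the stationary CIR process driven by its first coordinate.
\item If $b=0$, then $\cY$ is the solution of $\cY_t=at+\cM^{0,1}_t$. Moreover $\mathcal Q_t=\int_0^t\cY_s\,\rho\dd\mathbb B_s\,\Xi_-^{1/2}$ and $\mathrm d\cM_u^\circ=\sqrt{\cY_1}\,\rho\dd B_u^\circ$. Here the $d\times d$ Brownian motion $\mathbb B$, the process $B^\circ$ and the family $(B^\omega)$ are independent.
\end{itemize}

To a basis row $\ell$ of height $\nu$ of a neutral eigenvalue $\ii\omega$ we attach a scale and a process,
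\begin{equation}\label{slow}
\beta_T(\ell)=s_TT^{\nu-1},\qquad \cS_t(\ell)=\int_0^t\frac{(t-s)^{\nu-1}}{(\nu-1)!}\,\ell J^{\nu-1}\big(\mathrm d\cM^\omega_s+\mathbf 1_{\{b=0\}}P_0\mu\dd s\big).
\end{equation}
There is one exception. If $b>0$ and $\omega=0$, we first recombine the rows of each height $\nu$ linearly, so that at most one of them satisfies $\ell J^{\nu-1}\mu\ne0$. This preserves \eqref{indep}. For such a \emph{trend row}, we replace \eqref{slow} by $\beta_T(\ell)=T^\nu$ and $\cS_t(\ell)=\ell J^{\nu-1}\mu\,t^\nu/\nu!$.

For $\omega\in\Omega$, let $\cS^\omega$ and $L_T^\omega\tilde z$ be the columns with entries $\cS(\ell)$ and $\ell(z-c)/\beta_T(\ell)$, both preceded by the entry $1$ when $\omega=0$. We define an invertible matrix $L_T$ by
\[
L_T\tilde z=\begin{bmatrix}T^{-1/2}(L^\omega_T\tilde z)_{\omega\in\Omega}\\ s_T^{-1}\Pi_T(z-c)\\ D_T(z-c)\end{bmatrix},
\]
and we put
\[
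\mathcal G^\omega=\int_0^1\cS^\omega_t\cS_t^{\omega*}\dd t,\qquad \mathcal G^\Pi=\Pi\Xi\Pi^*\int_0^1\cY_t\dd t,\qquad \mathcal G^\phi=\int_{-\infty}^0\phi\phi^*\dd u.
\]

\begin{theorem}\label{thm+}
Consider the model \eqref{model} with $b\ge0$. The matrices $\mathcal G^\omega$, $\mathcal G^\Pi$ and $\mathcal G^\phi$ are a.s.\ invertible.
\begin{enumerate}
\item If {\rm(C)} holds, then
\[
v_T^{-1/2}E_TL_T^{-1}\cD\Big[\Big(\int_0^1\mathrm d\cM^\omega_t\,\cS_t^{\omega*}\,(\mathcal G^\omega)^{-1}\Big)_{\omega\in\Omega}\quad \mathcal Q_1\Pi^*(\mathcal G^\Pi)^{-1}\quad \int_{-\infty}^0\mathrm d\cM_u^\circ\,\phi(u)^*\,(\mathcal G^\phi)^{-1}\Big].
\]
\item If {\rm(C)} fails, then $E_T\iota\cP-\Sigma P_+^\tp\Pi^*(\Pi\Xi\Pi^*)^{-1}\Pi$. The lower right $n\times n$ block of this limit is a.s.\ nonzero.
\end{enumerate}
\end{theorem}
\begin{proof}
Here $|\Gamma(u)|\le Ce^{-\epsilon|u|}$ and $|x_t|\le Ce^{-\epsilon t}$. By Proposition \ref{mom}, $U_t$ is $O(\sqrt{v_T})$ in every $L^p$, uniformly in $t\le T$, and
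\begin{equation}\label{IT+}
I_T(g)=-\Sigma P_+^\tp\int_0^Tg_tY_t\dd t+\OP(\sqrt T\,v_T).
\end{equation}

\emph{Step 1: the martingales.} For $t\in[0,1]$ put
\[
M_T^\omega(t)=\frac1{s_T}\int_0^{Tt}e^{-\ii\omega s}\dd M_s,\qquad Q_T(t)=\frac1{s_T\sqrt{v_T}}\int_0^{Tt}\mathrm dM_s\,V_s^\tp.
\]
Their increments over $[t,t']$ are $O(|t-t'|^{1/2})$ in every $L^p$, so they are tight in $C[0,1]$. Up to entries of $\Sigma$, their brackets are
\[
\frac1{Tv_T}\int_0^{Tt}e^{-\ii(\omega+\omega')s}Y_s\dd s,\qquad \frac1{Tv_T^{3/2}}\int_0^{Tt}e^{-\ii\omega s}Y_sV^l_s\dd s,\qquad \frac1{Tv_T^2}\int_0^{Tt}Y_sV_s^jV_s^l\dd s.
\]
We apply Proposition \ref{aver} to these integrals. If $b>0$, they converge to the deterministic brackets of $((\cM^\omega),\mathcal Q)$. If $b=0$, they equal, up to $\oP(1)$,
\[
\mathbf 1_{\{\omega+\omega'=0\}}\int_0^t\frac{Y_{Ts}}T\dd s,\qquad 0,\qquad (\Xi_-)_{jl}\int_0^t\Big(\frac{Y_{Ts}}T\Big)^2\dd s,
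\]
and $Y_{Tt}/T=Y_0/T+at+M^{0,1}_T(t)$. By uniform integrability, every limit point is a continuous martingale with the corresponding limit brackets. The representation of such martingales as Brownian integrals \cite[Chapter V]{RY} and uniqueness for the equation of $\cY$ identify its law. Thus $((M_T^\omega),Q_T)\cD((\cM^\omega),\mathcal Q)$. Jointly, $y_T:=s_T^{-2}\int_0^TY_t\dd t\cD\int_0^1\cY_t\dd t$, which is positive since $a>0$.

\emph{Step 2: the neutral regressors.} Let $S_T^\omega(t)=e^{-\ii\omega Tt}L_T^\omega\tilde Z_{Tt}$. For a row $\ell$ of height $\nu$, variation of constants gives
\[
\frac{e^{-\ii\omega Tt}\ell\bar Z_{Tt}}{s_TT^{\nu-1}}=\sum_{j<\nu}T^{j-\nu+1}\int_0^t\frac{(t-s)^j}{j!}\,\ell J^j\Big(\mathrm dM^\omega_T(s)+\frac T{s_T}P_0\mu\dd s\Big)+O(s_T^{-1}).
\]
For a trend row, this expression is to be divided by $\sqrt T$. After integration by parts, the integrals are continuous functionals of $M^\omega_T$. Hence $S_T^\omega(t)$ is bounded in every $L^p$, and $S_T^\omega\cD\cS^\omega$ in $C[0,1]$. By (B3), we also have $\int_0^\cdot\mathrm dM_T^\omega\,S_T^{\omega*}\cD\int_0^\cdot\mathrm d\cM^\omega\,\cS^{\omega*}$, jointly with the previous convergences.

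Suppose that a linear combination of the entries of $\cS^\omega$ vanishes on $[0,1]$ and involves an entry of type \eqref{slow}. Let $\nu$ be the least height of such an entry. Differentiating $\nu-1$ times and taking the quadratic variation contradicts \eqref{indep}. The other entries are monomials of distinct degrees. So $\mathcal G^\omega$ is invertible. The matrix $\mathcal G^\phi$ is invertible because the entries of $\phi$ are linearly independent. Finally, $w^*\Pi\Xi\Pi^*w=0$ implies $w^*\Pi=w^*\Pi(\Gamma(0+)-\Gamma(0-))=0$, so that $w=0$.

\emph{Step 3: the matrix $G_T$.} By \eqref{dec} and Lemma \ref{lemK}, up to terms which are $\oP(1)$ in $L^2[0,T]$, the blocks of $L_T\tilde Z_t$ are
\[
T^{-1/2}e^{\ii\omega t}S^\omega_T(t/T),\qquad s_T^{-1}\Pi_TU_t,\qquad \phi(t-T).
\]
Apply It\^o's formula to $U_tU_t^\tp$ for fixed $t$, and then integrate in $t$. By the stochastic Fubini theorem, $\int_0^TU_tU_t^\tp\dd t$ is the sum of
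\[
\int_0^TY_s\int_0^T\Gamma(t-s)\Sigma\Gamma(t-s)^\tp\dd t\dd s=\Xi\int_0^TY_s\dd s+\OP(v_T)
\]
and of iterated integrals with kernels $O(e^{-\epsilon|s-s'|})$. The latter are $\OP(\sqrt T v_T)=\oP(s_T^2)$.

The cross terms involving $\phi$ are $\OP(T^{-1/2})$, since $\phi$ is integrable on $\R_-$. In the other cross terms, replace $S^\omega_T$ by its step approximation on a fixed grid of $[0,1]$. By tightness in $C[0,1]$ and the Cauchy--Schwarz inequality, the error is small in probability, uniformly in large $T$, when the grid is fine. For a fixed grid these terms tend to zero. Indeed, on any subinterval of $[0,T]$ we have $\int e^{\ii(\omega-\omega')t}\dd t=O(1)$ for $\omega\ne\omega'$. Also $\int e^{\ii\omega t}U_t\dd t=\OP(s_T)$, because this is the integral of a bounded deterministic function against $\mathrm dM$. Consequently,
\begin{equation}\label{G+}
L_TG_TL_T^*=\diag\Big(\Big(\int_0^1S_T^\omega S_T^{\omega*}\dd t\Big)_{\omega\in\Omega},\ y_T\Pi\Xi\Pi^*,\ \mathcal G^\phi\Big)+\oP(1).
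\end{equation}

\emph{Step 4: the matrix $h_T$.} By \eqref{decint}, \eqref{IT+} and Lemma \ref{lemK}, the blocks of $v_T^{-1/2}h_T(g)L_T^*$ are, up to $\oP(1)$,
\begin{equation}\label{h+}
\int_0^1g_{Tt}\dd M^\omega_T(t)\,S^\omega_T(t)^*,\qquad \frac{I_T(g)\Pi_T^*}{s_T\sqrt{v_T}},\qquad \frac1{\sqrt{v_T}}\int_0^Tg_t\dd M_t\,\phi(t-T)^*.
\end{equation}
The first and the third are bounded in $L^2$.

Assume (C), that is, $q=p$ for each large eigenvalue. Then $\Pi_T=\Pi=\Pi P_-$ is deterministic. The second block is $\OP(1)$ by \eqref{IT+}, and it equals $Q_T(1)\Pi^*$ for $g=1$. It remains to find the joint limit of the third block for $g=1$.

The processes of Steps 1 and 2 change by $\oP(1)$ when stopped at $T'/T$, so we may regard them as $\mathcal F_{T'}$-measurable. Restricting the third integral to $[T-u_0,T]$ changes the third block by at most $Ce^{-\epsilon u_0}$ in $L^2$. If $b=0$, we may replace $Y_t/T$ by $Y_{T'}/T$ on this interval, since $\E|Y_t-Y_{T'}|=o(T)$. What remains is $(Y_{T'}/T)^{1/2}$ times a Wiener integral independent of $\mathcal F_{T'}$. If $b>0$, we use (B2), the tightness of $Y_{T'}$ and the Markov property at time $T-u_0$. They show that the conditional law of the restricted integral given $\mathcal F_{T'}$ converges in probability to the law of $\int_{-u_0}^0\mathrm d\cM^\circ\phi^*$. In both cases we let $u_0\to\infty$. The first assertion now follows from $E_TL_T^{-1}=h_TL_T^*(L_TG_TL_T^*)^{-1}$.

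\emph{Step 5: the inconsistent case.} Without (C), relations \eqref{IT+} and \eqref{h+} give $h_T(g)L_T^*=\OP(s_T)$ and
\[
s_T^{-1}h_TL_T^*=[\,0\quad -y_T\Sigma P_+^\tp\Pi^*\quad0\,]+\oP(1).
\]
The three blocks of $s_TL_T\iota$ converge to $0$, $\Pi$ and $0$. Together with \eqref{G+}, this gives the stated limit.

Let $\Pi_+$ consist of the rows of $\Pi$ that come from large eigenvalues. Since $P_-\Xi P_+^\tp=0$, the limit equals $-\Sigma\Pi_+^*(\Pi_+\Xi\Pi_+^*)^{-1}\Pi_+$. The range of $P_+$ lies in $\{z_1=0\}$, so the last $n$ columns of $\Pi_+$ form a matrix of full row rank. If the lower right block vanishes, the last $n$ rows of $\Sigma\Pi_+^*$ therefore vanish. Every row of $\Pi_+$ is then a nonzero multiple of the deterministic row $\ell_0=e_1^\tp\Sigma^{-1}$. This forces $\ell_0=\ell_0P_\lambda$ and $\ell_0\xi^\lambda=0$ for some large $\lambda$, which has probability zero by Lemma \ref{lemxi}.
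\end{proof}

\begin{remark}
If all eigenvalues of $A$ are small, Theorem \ref{thm+} gives asymptotic normality at the rate $\sqrt T$, as in \cite[Theorem 3.2]{BDF2}. If $A=0$, it reduces to \cite[Theorem 3.3]{BDF2} for $a>0$.
\end{remark}

\subsection{Supercritical CIR component}
Let $b<0$. There is no neutral eigenvalue, so $P=I$. We put
\[
K_T=\begin{bmatrix}Y_T^{-1/2}\Pi_T\\ D_T\end{bmatrix},\qquad L_T\tilde z=\begin{bmatrix}T^{-1/2}\\ K_T(z-c)\end{bmatrix}.
\]
Let $B^\circ$ be a two-sided Brownian motion independent of $(\xi,\Pi)$. For $u\le0$ define
\[
\cM_u=\int_{-\infty}^ue^{\gamma s}\rho\dd B^\circ_s,\qquad \mathcal U_u=\int_{-\infty}^0\Gamma(u-s)\dd\cM_s,\qquad \mathcal Z_u=\begin{bmatrix}\Pi\,\mathcal U_u\\ \phi(u)\end{bmatrix}.
\]
In analogy with \eqref{IT}, let
\[
\mathcal I=\int_{-\infty}^0\mathrm d\cM_u\Big(\int_{-\infty}^u\Gamma(u-s)\dd\cM_s\Big)^\tp+\int_{-\infty}^0\int_{-\infty}^s\mathrm d\cM_u\big(\Gamma(u-s)\dd\cM_s\big)^\tp-\frac{\Sigma P_+^\tp}{2\gamma}.
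\]
Finally, put
\[
\mathcal G=\int_{-\infty}^0\mathcal Z_u\mathcal Z_u^*\dd u,\qquad \mathcal H=\Big[\,\mathcal I\Pi^*\quad\int_{-\infty}^0\mathrm d\cM_u\,\phi(u)^*\Big],\qquad \mathcal E=\mathcal H\mathcal G^{-1}.
\]

\begin{theorem}\label{thm-}
Consider the model \eqref{model} with $b<0$. Then $\mathcal G$ is a.s.\ invertible and, jointly with $(\xi,\Pi_T)\cD(\xi,\Pi)$,
\[
\Big(\frac T{\sqrt{Y_T}}E_Te_1,\ \frac1{\sqrt{Y_T}}E_T\iota K_T^{-1},\ E_T\iota\Big)\cD\Big(\cM_0-\mathcal E\int_{-\infty}^0\mathcal Z_u\dd u,\ \ \mathcal E,\ \ \mathcal E\begin{bmatrix}\Pi\\0\end{bmatrix}\Big).
\]
If {\rm(C)} holds, then $\Pi$ is empty, the first two limits are jointly centered Gaussian, and the third is zero. If {\rm(C)} fails, then a.s.\ every row of the third limit has a nonzero entry among its last $n$ entries.
\end{theorem}
\begin{proof}
Fix $\alpha\in(0,\gamma)$ greater than the real parts of all small eigenvalues. Then $|\Gamma(u)|\le Ce^{\alpha u}$ on $\R$, $|\psi(u)|\le Ce^{\alpha u}$ on $\R_-$, and $|x_t|\le Ce^{\alpha t}$. Functions of $u\in[-T,0]$ are extended by zero to $\R_-$.

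\emph{Step 1: the noise near time $T$.} By Proposition \ref{mom},
\begin{equation}\label{Ubound}
\E|e^{-\gamma T}U_{T+u}|^2\le C\int_{-\infty}^0e^{2\alpha(u-s)+2\gamma s}\dd s\le Ce^{2\alpha u}.
\end{equation}
The second moments of the iterated integrals in $e^{-2\gamma T}I_T(g)$ are at most
\begin{equation}\label{Ibound}
C\int_{-\infty}^0\int_{-\infty}^0e^{2\alpha(u-s)+2\gamma(u+s)}\dd s\dd u<\infty.
\end{equation}
Moreover, $e^{-2\gamma T}\int_0^TY_t\dd t\to W/(2\gamma)$. In particular, $I_T(g)=\OP(e^{2\gamma T})$.

Let $\mathrm dM'_t=\mathbf 1_{\{t>T'\}}e^{\gamma t}\sqrt{W_{T'}}\,\rho\dd B_t$. Then $\mathrm d(M-M')_t=e^{\gamma t}\delta_t\rho\dd B_t$, where by (B1) the variables $\delta_t$ are bounded in $L^4$ and $\delta_{T+u}\to0$ in $L^4$ for each fixed $u\le0$. By dominated convergence in \eqref{Ubound} and \eqref{Ibound}, replacing $M$ by $M'$ changes $e^{-\gamma T}U_{T+\cdot}$ by $\oP(1)$ in $L^1\cap L^2(\R_-)$. It also changes $e^{-2\gamma T}I_T(1)$, $e^{-\gamma T}M_T$ and $e^{-\gamma T}\int_0^T\mathrm dM_t\,\psi(t-T)^*$ by $\oP(1)$.

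After division by $\sqrt{W_{T'}}$, or by $W_{T'}$ in the case of $I_T(1)$, the new quantities are independent of $\mathcal F_{T'}$. They are distributed as the same functionals of $\mathbf 1_{\{u>-\sqrt T\}}\dd\cM_u$, which converge by the same bounds. Since $Y_T\sim e^{2\gamma T}W_{T'}$ a.s., Lemma \ref{lemK}(iii) yields
\begin{equation}\label{joint}
\Big(\xi,\Pi_T,\frac{U_{T+\cdot}}{\sqrt{Y_T}},\frac{I_T(1)}{Y_T},\frac{M_T}{\sqrt{Y_T}},\int_0^T\frac{\mathrm dM_t\,\psi(t-T)^*}{\sqrt{Y_T}}\Big)\cD\Big(\xi,\Pi,\mathcal U,\mathcal I,\cM_0,\int_{-\infty}^0\mathrm d\cM\,\psi^*\Big).
\end{equation}

\emph{Step 2: the normal equations.} By Lemma \ref{lemK}, $\sqrt{Y_T}K_T=\left[\begin{smallmatrix}\Pi_T\\0\end{smallmatrix}\right]+\oP(1)$. The terms containing $x_t$ in \eqref{dec} and \eqref{decint} are negligible because $\alpha<\gamma$. So these two identities, Lemma \ref{lemK}(ii) and \eqref{joint} give, jointly,
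\begin{equation}\label{conv-}
K_T\bar Z_{T+\cdot}\cD\mathcal Z\ \text{ in }L^1\cap L^2(\R_-),\qquad \frac1{\sqrt{Y_T}}\int_0^T\mathrm dM_t\,\bar Z_t^\tp K_T^*\cD\mathcal H.
\end{equation}
They also give
\begin{equation}\label{Gh-}
L_TG_TL_T^*\cD\diag(1,\mathcal G),\qquad h_T(g)L_T^*=\OP(e^{\gamma T}).
\end{equation}

Suppose that $w_1^*\Pi\,\mathcal U+w_2^*\phi=0$ on $\R_-$. The process $\mathcal U-\cM$ has $C^1$ paths, so $w_1^*\Pi\cM$ has zero quadratic variation. Hence $w_1^*\Pi=0$, so $w_1=0$ and then $w_2=0$. Thus $\mathcal G$ is invertible.

Put $\bar z_T=\int_0^T\bar Z_t\dd t$. The equation $E_TG_T=h_T$ is equivalent to
\[
TE_T\tilde c=M_T-E_T\iota\,\bar z_T,\qquad E_T\iota\Big(\int_0^T\bar Z_t\bar Z_t^\tp\dd t-\frac{\bar z_T\bar z_T^\tp}T\Big)=\int_0^T\mathrm dM_t\,\bar Z_t^\tp-\frac{M_T\bar z_T^\tp}T.
\]
Since $K_T\bar z_T\cD\int\mathcal Z\dd u$, the terms divided by $T$ vanish after normalization. This gives the second limit. Multiplying by $\sqrt{Y_T}K_T$ gives the third. The first follows from $E_Te_1=E_T\tilde c-E_T\iota c$ and $E_T\iota=\OP(1)$.

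\emph{Step 3: the role of {\rm(C)}.} The matrix $\Pi$ is empty exactly when $q=p$ for every eigenvalue. This excludes small eigenvalues. For a large eigenvalue it means that there is a single chain. For a resonant one it means $1=\nu_p\ge p$. So $\Pi$ is empty if and only if (C) holds. In that case $\mathcal Z=\phi$ is deterministic and the limits are Wiener integrals.

Suppose that (C) fails, and write $\mathcal E=[\mathcal E'\ \ \mathcal E'']$ according to the blocks of $\mathcal Z$. The third limit is $\mathcal E'\Pi$. Assume that the last $n$ entries of its $i$-th row vanish. The eigenvalue $-b$ is large, $\Pi\xi^{-b}=0$ and $e_1^\tp\xi^{-b}=W>0$. So the whole row vanishes, and $e_i^\tp\mathcal E'=0$. Eliminating $e_i^\tp\mathcal E''$ from $e_i^\tp\mathcal E\mathcal G=e_i^\tp\mathcal H$, we get $e_i^\tp\Psi\Pi^*=0$, where
\begin{equation}\label{Psi}
\Psi=\mathcal I-\int_{-\infty}^0\mathrm d\cM\,\phi^*\Big(\int_{-\infty}^0\phi\phi^*\dd u\Big)^{-1}\int_{-\infty}^0\phi\,\mathcal U^\tp\dd u.
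\end{equation}
Since $\Psi$ and $\Pi$ are independent, this event has probability zero by Lemma \ref{lemPsi}.
\end{proof}

\begin{remark}\label{remsuper}
Let $b<0$, and let $\theta$ have distinct real eigenvalues $\theta_1,\dots,\theta_n$, smaller than $b/2$ and different from $b$, with eigenvectors $w_1,\dots,w_n$. The columns of $K_T^{-1}$ are then the vectors $P_\lambda\bar Z_T=e^{\lambda T}\xi_T^\lambda$. Hence
\[
e^{(b/2-\theta_j)T}(\hat\theta_T-\theta)w_j
\]
has a non-degenerate mixed normal limit for each $j$, whatever $m$ and $\kappa$ are. Each eigendirection thus has its own rate.

Theorems 3.4 and 4.3 of \cite{BDF2} state the single rate $e^{(b/2-\lambda_{\min}(\theta))T}$ for the estimator of $\theta$. For $n\ge2$ this is too fast if the eigenvalues are distinct. If a diagonalizable $\theta$ has a repeated eigenvalue, the estimator is inconsistent. The proof in \cite{BDF2} inverts a matrix $V_2$ whose last $n$ rows are proportional.
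\end{remark}

\begin{remark}
A simple resonant eigenvalue gives the rate $\sqrt T$. For a single resonant Jordan block of size $p$ we have $q=\lceil p/2\rceil$. The remaining $\lfloor p/2\rfloor$ combinations of the regressors have the size of the noise, although each Jordan coordinate is much larger than the noise.
\end{remark}

\subsection{Consistency of the CLSE}
\begin{theorem}\label{thmC}
Consider the model \eqref{model} with $n\ge1$. For all values of the parameters, $(\hat b_T,\hat\kappa_T,\hat\theta_T)$ converges in distribution. It is weakly consistent if and only if {\rm(C)} holds. If {\rm(C)} fails, then
\[
\lim_{\delta\downarrow0}\ \limsup_{T\to\infty}\ \PP\big(|\hat\theta_T-\theta|\le\delta\big)=0.
\]
\end{theorem}
\begin{proof}
Suppose that (C) holds. If $b\ge0$, then $L_T\iota=\OP(s_T^{-1})$, so Theorem \ref{thm+} gives $E_T\iota=\OP(T^{-1/2})$. If $b<0$, Theorem \ref{thm-} gives $E_T\iota\cP0$. Condition (C) always holds for $n=0$, so $\hat b_T$ is always consistent. If (C) fails, the two theorems show that $E_T\iota$ converges in distribution and that the limit of $\hat\theta_T-\theta$ is a.s.\ nonzero. The portmanteau theorem completes the proof.
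\end{proof}

\section{CLSE based on discrete time observations}
We now observe $Z$ at the times $t_k=k\Delta$, $0\le k\le N$. We only assume that $\Delta=\Delta_N\to0$ and $T=N\Delta_N\to\infty$. With $\Phi_\Delta(A)=\int_0^1e^{s\Delta A}\dd s$ and $\Theta_\Delta=\Phi_\Delta(A)\Theta$, we have
\begin{equation}\label{AR}
Z_{t_k}-Z_{t_{k-1}}=\Delta\Theta_\Delta\tilde Z_{t_{k-1}}+\int_{t_{k-1}}^{t_k}e^{A(t_k-t)}\dd M_t.
\end{equation}
The conditional least squares criterion is therefore $\sum_k|Z_{t_k}-Z_{t_{k-1}}-\Delta\Theta_\Delta\tilde Z_{t_{k-1}}|^2$. Let $\check\Theta_N=[\check\mu_N\ \ \check A_N]$ minimize it as a function of $\Theta_\Delta$, among the matrices whose first row ends with $n$ zeros. This is the linearized estimator of \cite[Section 4]{BDF2}. As a function of $\Theta$, the criterion is minimized by the CLSE $\hat\Theta^\Delta_N=[\hat\mu^\Delta_N\ \ \hat A^\Delta_N]$, where
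\[
\hat A_N^\Delta=\Delta^{-1}\log(I+\Delta\check A_N),\qquad \hat\mu^\Delta_N=\Phi_\Delta(\hat A^\Delta_N)^{-1}\check\mu_N.
\]
The logarithm is given by its power series. We shall see that these quantities are defined with probability tending to one.

\subsection{Stochastic analysis of the discretization error}
Let $r_T=s_T$ if $b\ge0$ and (C) fails, and $r_T=\sqrt{v_T}$ otherwise. Lemma \ref{lemK}, relations \eqref{G+} and \eqref{Gh-}, and Steps 4 and 5 of the proof of Theorem \ref{thm+} show that, in every regime,
\begin{equation}\label{three}
(L_TG_TL_T^*)^{\pm1}=\OP(1),\qquad L_T\iota=\OP(s_T^{-1}),\qquad h_T(g)L_T^*=\OP(r_T).
\end{equation}
For a matrix $F$ with $d+1$ columns, put $\|F\|_T^2=\int_0^T|F\tilde Z_t|^2\dd t$. By \eqref{three}, with factors that do not depend on $F$,
\begin{equation}\label{norms}
\|F\|_T\le\OP(1)|FL_T^{-1}|,\qquad |FL_T^{-1}|\le\OP(1)\|F\|_T,\qquad |F\iota|\le\OP(s_T^{-1})\|F\|_T.
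\end{equation}
The rows of $L_T$ can have very different sizes. The next lemma shows that the drift nevertheless stays bounded in the normalized coordinates.

\begin{lemma}\label{lemB}
We have $L_T\cA L_T^{-1}=\OP(1)$. Hence $\|F\cA\|_T\le\OP(1)\|F\|_T$, uniformly in $F$.
\end{lemma}
\begin{proof}
Divide $[0,T]$ into intervals with lengths in $[1,2]$. On the interval starting at $\tau$, we have
\[
L_T\tilde Z_t=f(t)+L_T\iota\eta_t,\qquad L_T\cA\tilde Z_t=f'(t)+L_T\iota A\eta_t,
\]
where $f(t)=L_Te^{\cA(t-\tau)}\tilde Z_\tau$ and $\eta_t=\int_\tau^te^{A(t-s)}\dd M_s$. The entries of $f(\tau+\cdot)$ lie in a fixed finite-dimensional space of exponential polynomials. By the equivalence of norms on this space, $\int|f'|^2\le C\int|f|^2$ on the interval, with a deterministic $C$. Summing over the intervals gives
\[
\|L_T\cA\|_T^2\le C\|L_T\|_T^2+C|L_T\iota|^2\int_0^T|\eta_t|^2\dd t.
\]
Since $\E|\eta_t|^2\le Cv_t$ and $\int_0^Tv_t\dd t\le Cs_T^2$, the right-hand side is $\OP(1)$. We conclude by \eqref{norms}.
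\end{proof}

Put $\ut=\Delta\lfloor t/\Delta\rfloor$ and
\[
G_T^\Delta=\int_0^T\tilde Z_{\ut}\tilde Z_{\ut}^\tp\dd t,\qquad h_T^\Delta=\int_0^Te^{A(\ut+\Delta-t)}\dd M_t\,\tilde Z_{\ut}^\tp,\qquad E_T^\Delta=h_T^\Delta(G_T^\Delta)^{-1}.
\]
By \eqref{AR}, $\check\Theta_N-\Theta_\Delta$ is obtained from $E^\Delta_T$ in the same way as $\hat\Theta_T-\Theta$ is obtained from $E_T$.

\begin{proposition}\label{propD}
The matrix $G_T^\Delta$ is invertible with probability tending to one, and $\|E^\Delta_T-E_T\|_T=\OP(\sqrt\Delta\,r_T)$.
\end{proposition}
\begin{proof}
We have
\begin{equation}\label{back}
\tilde Z_{\ut}=e^{-\cA(t-\ut)}\tilde Z_t-\iota\varepsilon_t,\qquad \varepsilon_t=\int_{\ut}^te^{A(\ut-s)}\dd M_s,\qquad \|\varepsilon_t\|_{L^4}\le C\sqrt{\Delta v_t}.
\end{equation}
Lemma \ref{lemB} and \eqref{three} give $\int_0^T|L_T(\tilde Z_{\ut}-\tilde Z_t)|^2\dd t=\OP(\Delta)$. Therefore $L_T(G_T^\Delta-G_T)L_T^*=\OP(\sqrt\Delta)$.

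By the Cayley--Hamilton theorem, $e^{Au}-I$ is a combination of $I,A,\dots,A^d$ with real coefficients that are $O(u)$ as $u\to0$. The same holds for $\cA$. So \eqref{back} gives
\[
h_T^\Delta-h_T=C\Delta\sum_{j,k=0}^dA^jh_T(g_{jk})(\cA^k)^\tp-\int_0^Te^{A(\ut+\Delta-t)}\dd M_t\,\varepsilon_t^\tp\iota^\tp,
\]
with deterministic functions $|g_{jk}|\le1$. Multiply on the right by $L_T^*$. Since $(\cA^k)^\tp L_T^*=L_T^*(L_T\cA^kL_T^{-1})^*$, the first term becomes $\OP(\Delta r_T)$. The last integral has second moment at most $C\Delta v_Ts_T^2$, so it becomes $\OP(\sqrt{\Delta v_T})$. Hence $(h^\Delta_T-h_T)L_T^*=\OP(\sqrt\Delta\,r_T)$. With \eqref{three}, we get $(E_T^\Delta-E_T)L_T^{-1}=\OP(\sqrt\Delta\,r_T)$, and \eqref{norms} completes the proof.
\end{proof}

\subsection{Asymptotic behavior of the discrete CLSE}
\begin{theorem}\label{thmD}
Consider the model \eqref{model}, and suppose that $\Delta_N\to0$ and $T=N\Delta_N\to\infty$.
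\begin{enumerate}
\item We have $\|\hat\Theta^\Delta_N-\hat\Theta_T\|_T=\OP(\sqrt{\Delta_N}\,r_T)$. All conclusions of Theorems \ref{thm+}, \ref{thm-} and \ref{thmC} on $\hat\Theta_T$ hold for $\hat\Theta_N^\Delta$, with the same normalizations and the same limits.
\item We have $\|\check\Theta_N-\hat\Theta_T\|_T=\oP(r_T)$ if and only if $\Delta_N\|A\Theta\|_T=\oP(r_T)$. In that case the last $n$ rows of $\check\Theta_N$ satisfy the same limit theorems as those of $\hat\Theta_T$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $F=\hat\Theta_T-\Theta$, $\check F=\check\Theta_N-\Theta_\Delta$ and $\hat F=\hat\Theta_N^\Delta-\Theta$. We apply \eqref{three} and Proposition \ref{propD} to the model and to its submodel with $n=0$. This gives
\begin{equation}\label{FF}
\|F\|_T=\OP(r_T),\qquad\|\check F-F\|_T=\OP(\sqrt\Delta\,r_T).
\end{equation}
Since $r_T\le s_T$, relation \eqref{norms} shows that $\check A_N=\OP(1)$. So $\hat\Theta^\Delta_N$ is defined with probability tending to one, and $\hat A^\Delta_N=\OP(1)$.

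We have $e^{\Delta\iota\hat\Theta^\Delta_N}=I+\Delta\iota\check\Theta_N$ and $e^{\Delta\cA}=I+\Delta\iota\Theta_\Delta$. Duhamel's formula for the difference of these exponentials reads
\[
\check F=\int_0^1e^{s\Delta\hat A^\Delta_N}\,\hat F\,e^{(1-s)\Delta\cA}\dd s.
\]
By Lemma \ref{lemB}, $\|\check F-\hat F\|_T\le\OP(\Delta)\|\hat F\|_T$. Hence $\|\hat F\|_T=\OP(r_T)$ and $\|\hat F-F\|_T=\OP(\sqrt\Delta\,r_T)$, which is the bound in the first assertion. The equivalence in the second follows from \eqref{FF} and from $\Theta_\Delta-\Theta=\frac\Delta2(I+O(\Delta))A\Theta$.

By \eqref{norms}, a perturbation that is $\oP(r_T)$ in $\|\cdot\|_T$ does not affect the limits in Theorem \ref{thm+}. Since $L_T\iota=\iota K_T$ when $b<0$, it does not affect the last two limits in Theorem \ref{thm-} either. The first row of each estimator is covered by the case $n=0$.

It remains to treat the first limit in Theorem \ref{thm-}, whose normalization is finer. Let $b<0$. The matrix $K_TAK_T^{-1}$ is a block of $L_T\cA L_T^{-1}$, so it is $\OP(1)$. By \eqref{back}, $\bar Z_{\ut}=e^{-A(t-\ut)}\bar Z_t-\varepsilon_t+O(\Delta)$. The $L^1$ convergence in \eqref{conv-} then gives
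\[
\int_0^T|K_T(\bar Z_{\ut}-\bar Z_t)|\dd t=\OP(\sqrt\Delta).
\]
Subtracting the normal equations for the constant regressor, and using \eqref{norms} and \eqref{FF}, we obtain
\begin{align*}
T(\check F-F)\tilde c&=\int_0^T(e^{A(\ut+\Delta-t)}-I)\dd M_t-(\check F-F)\iota\int_0^T\bar Z_t\dd t-\check F\iota\int_0^T(\bar Z_{\ut}-\bar Z_t)\dd t\\
&=\OP(\sqrt\Delta\,e^{\gamma T}).
\end{align*}
As $F\iota$ and $\check F\iota$ are $\OP(1)$, it follows that $\check\mu_N-\hat\Theta_Te_1=\oP(e^{\gamma T}/T)$. Finally, $\hat\mu^\Delta_N=(I+\OP(\Delta))\check\mu_N$ and $\check\mu_N=\OP(e^{\gamma T}/T)$, so the same estimate holds for $\hat\mu^\Delta_N$.
\end{proof}

\begin{remark}
The condition in the second assertion is explicit in the regimes of \cite{BDF2}. In the subcritical case $\|A\Theta\|_T$ has exact order $\sqrt T$, and the condition is $N\Delta_N^3\to0$. In the critical case $A=0$ it always holds. In the supercritical case with distinct eigenvalues it is $\Delta_Ne^{(b/2-\lambda_{\min}(\theta))N\Delta_N}\to0$. The CLSE $\hat\Theta^\Delta_N$ needs none of these conditions.
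\end{remark}

\appendix
\section{Moment results}
\begin{proposition}\label{mom}
Let $p\ge2$. Then $\|Y_t\|_{L^p}\le Cv_t$. For progressively measurable scalar processes $\sigma,\sigma'$ and a deterministic kernel $k$,
\begin{gather*}
\Big\|\int_0^T\sigma_t\dd B^i_t\Big\|_{L^p}^2\le C\int_0^T\|\sigma_t\|_{L^p}^2\dd t,\\
\Big\|\int_0^T\!\!\int_0^tk(t,s)\sigma_s\dd B_s^i\,\sigma'_t\dd B_t^j\Big\|^2_{L^2}\le C\int_0^T\!\!\int_0^t|k(t,s)|^2\|\sigma_s\|_{L^4}^2\|\sigma'_t\|_{L^4}^2\dd s\dd t.
\end{gather*}
In particular, $\|V_t\|_{L^p}\le C\sqrt{v_t}$.
\end{proposition}
\begin{proof}
For integers $j\ge1$, It\^o's formula gives
\[
\frac{\mathrm d}{\mathrm dt}\E(Y_t^j)=-bj\,\E(Y_t^j)+j\Big(a+\frac{\rho_{11}^2(j-1)}2\Big)\E(Y_t^{j-1}).
\]
The bound on $Y$ follows by induction. The first inequality combines those of Burkholder--Davis--Gundy and Minkowski. The second follows from It\^o's isometry, the Cauchy--Schwarz inequality and the first inequality with $p=4$.
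\end{proof}

We now consider polynomials $f(y,u)$, where $y\in\R$ and $u$ lies in the real range of $P_-$. We give weight $2$ to $y$ and weight $1$ to each coordinate of $u$.

\begin{proposition}\label{aver}
Let $b\ge0$, $\omega\in\R$, and let $f$ be a polynomial of weight at most $w$. If $b>0$, the constant $\bar f=\lim_{t\to\infty}\E f(Y_t,V_t)$ exists. If $b=0$, put $\bar f(y)=\E f(y,\sqrt y\,\mathcal N)$, where $\mathcal N$ is centered Gaussian with covariance $\Xi_-$. In both cases, for $T\ge1$,
\[
\sup_{t\le T}\Big\|\int_0^t\big(e^{\ii\omega s}f(Y_s,V_s)-\mathbf 1_{\{\omega=0\}}\bar f(Y_s)\big)\dd s\Big\|_{L^2}\le C\sqrt T\,v_T^{w/2}.
\]
\end{proposition}
\begin{proof}
We use the standard Poisson equation argument. Since $\mathrm dV=AV\dd t+P_-\dd M$, the generator of $(Y,V)$ is $\mathcal L=(a-by)\partial_y+Au\cdot\nabla_u+y\mathcal D$, where $\mathcal D$ is a homogeneous second order operator with constant coefficients.

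If $b>0$, put $\mathcal L_0=\mathcal L$. This is the sum of $-by\partial_y+Au\cdot\nabla_u$ and of an operator that lowers the degree. On polynomials of bounded degree it therefore has the simple eigenvalue $0$, and its other eigenvalues have negative real parts.

If $b=0$, put $\mathcal L_0=Au\cdot\nabla_u+\frac y2\operatorname{tr}(P_-\Sigma P_-^\tp\nabla_u^2)$. For fixed $y$ this is the generator of a stable Ornstein--Uhlenbeck process whose invariant covariance is $y\Xi_-$. It preserves the weight, while $\mathcal L-\mathcal L_0$ lowers the weight.

In both cases $e^{t\mathcal L_0}f\to\bar f$ exponentially fast in a finite-dimensional space of polynomials, and $\mathcal L_0\bar f=0$. So the polynomial
\[
F=-\int_0^\infty e^{\ii\omega t}(e^{t\mathcal L_0}f-\bar f)\dd t,
\]
to which we add $\bar f/(\ii\omega)$ if $\omega\ne0$, solves $(\mathcal L_0+\ii\omega)F=f-\mathbf 1_{\{\omega=0\}}\bar f$. If $b=0$, its weight is at most $w$.

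Apply It\^o's formula to $e^{\ii\omega t}F(Y_t,V_t)$ and use Proposition \ref{mom}. In $L^2$, the boundary terms are $O(v_T^{w/2})$ and the martingale is $O(\sqrt T\,v_T^{w/2})$. The integral of $(\mathcal L-\mathcal L_0)F$ occurs only for $b=0$, and is then $O(T\cdot T^{(w-1)/2})$.
\end{proof}

\section{Limit theorems and non-degeneracy results}
We use three classical facts. The first two follow from the representation
\[
Y_t=e^{-bt}\mathsf R\big(\rho_{11}^2(e^{bt}-1)/(4b)\big),\qquad b\ne0,
\]
where $\mathsf R$ is a squared Bessel process of dimension $4a/\rho_{11}^2>0$. Its transition laws are Poisson mixtures of gamma laws, see \cite[Chapter XI]{RY}.
\begin{itemize}
\item[(B1)] If $b<0$, then $W_t=e^{bt}Y_t$ converges a.s.\ and in every $L^p$ to a random variable $W>0$.
\item[(B2)] If $b>0$, the law of $Y_t$ converges in total variation to the stationary law, uniformly over bounded initial values.
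\item[(B3)] (Kurtz and Protter \cite[Theorem 2.2]{KP}.) Let $N_T$ be continuous vector martingales on $[0,1]$, starting at zero, with $\sup_T\E|N_T(1)|^2<\infty$. Let $S_T$ be continuous adapted processes. If $(S_T,N_T)\cD(S,N)$ in $C[0,1]$, then $(S_T,N_T,\int\mathrm dN_T\,S_T^*)\cD(S,N,\int\mathrm dN\,S^*)$.
\end{itemize}

\begin{lemma}\label{lemxi}
If $\lambda$ is large, then $\xi_T^\lambda$ converges a.s.\ to a limit $\xi^\lambda$. For every deterministic row $\ell=\ell P_\lambda\ne0$, we have $\PP(\ell\xi^\lambda=0)=0$.
\end{lemma}
\begin{proof}
The martingale $\xi^\lambda_T=P_\lambda\bar Z_0+\int_0^Te^{-As}P_\lambda\dd M_s$ is bounded in $L^2$, because $\re\lambda>\gamma$. Given $B^1$, which determines $Y$, the variable $\ell\xi^\lambda$ is Gaussian with total variance
\[
\int_0^\infty Y_s\sum_{j\ge2}|\ell e^{-As}\rho e_j|^2\dd s.
\]
Since $Y_0>0$, this is positive unless $\ell\rho e_j=0$ for all $j\ge2$, that is, unless $\ell$ is a multiple of $e_1^\tp$. In that case $\lambda=-b>0$, and $e_1^\tp\xi^\lambda=W>0$ by (B1).
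\end{proof}

\begin{lemma}\label{lemPsi}
Let $b<0$ and let $\Psi$ be given by \eqref{Psi}. For every $i$ and every deterministic nonzero complex row $\ell$, we have $\PP(e_i^\tp\Psi\ell^\tp=0)=0$.
\end{lemma}
\begin{proof}
The variable $e_i^\tp\Psi\ell^\tp$ is a constant plus a double Wiener integral with respect to $B^\circ$. If the symmetric kernel of this integral is nonzero, its real or imaginary part has the form $\sum_j\beta_j(\mathcal N_j^2-1)$, with independent standard normal $\mathcal N_j$ and some $\beta_j\ne0$. Such a variable has no atom. So it suffices to show that the quadratic form of the kernel is not zero.

This form is obtained by dropping the constant in $\mathcal I$ and replacing $\mathrm d\cM_u$ by $f(u)\dd u$. Take $f=F'-AF$, where $F:\R_-\to\R^d$ is smooth, has bounded support and satisfies $P_+F(0)=0$. Then $\int_{-\infty}^0\Gamma(u-s)f(s)\dd s=F(u)$. The form therefore takes the value $\mathfrak a(F)-\mathfrak b(F)$, where
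\[
\mathfrak a(F)=\int(F'-AF)_i\,\ell F\dd u,\qquad \mathfrak b(F)=\int(F'-AF)_i\,\phi^*\dd u\,\Big(\int\phi\phi^*\dd u\Big)^{-1}\int\phi\,\ell F\dd u,
\]
and all integrals are over $\R_-$. We choose a sequence $F_k$ in each of three cases. In the first two, $\chi\ne0$ is smooth with compact support in $(-\infty,0)$.
\begin{itemize}
\item If $\ell e_j\ne0$ for some $j\ne i$, take $F_k(u)=\chi(u)(e_i\sin ku+e_j\cos ku)$. Then $\mathfrak a(F_k)/k\to\frac12\ell e_j\int\chi^2\ne0$.
\item Otherwise we may assume that $\ell=e_i^\tp$. If $\ell A\ne0$, choose $z\in\R^d$ with $(\ell z)(\ell Az)\neq0$ and take $F_k(u)=\chi(u)\cos(ku)z$. Then $\mathfrak a(F_k)\to-\frac12(\ell z)(\ell Az)\int\chi^2\ne0$.
\item If $\ell=e_i^\tp$ and $\ell A=0$, then $\ell P_-=\ell$, because the eigenvalue $0$ is small. Take $F_k(u)=\chi_0(ku)P_-e_i$, where $\chi_0$ is smooth with bounded support and $\chi_0(0)=1$. Then $\mathfrak a(F_k)=\frac12$.
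\end{itemize}
In each case the first factor of $\mathfrak b(F_k)$ is bounded, by integration by parts, and the last factor tends to zero. Thus $\mathfrak a(F_k)-\mathfrak b(F_k)\ne0$ for large $k$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{An} T. W. Anderson. On asymptotic distributions of estimates of parameters of stochastic difference equations. \emph{Ann. Math. Statist.} 30 (1959), 676--687.
\bibitem{BDLP} M. Barczy, L. D\"oring, Z. Li and G. Pap. On parameter estimation for critical affine processes. arXiv:1210.1866.
\bibitem{BPP} M. Barczy, S. Palau and G. Pap. Asymptotic behavior of projections of supercritical multi-type continuous state and continuous time branching processes with immigration. arXiv:1806.10559.
\bibitem{BL} G. K. Basak and P. Lee. Asymptotic properties of an estimator of the drift coefficients of multidimensional Ornstein--Uhlenbeck processes that are not necessarily stable. arXiv:0805.4535.
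\bibitem{BDF1} M. Ben Alaya, H. Dahbi and H. Fathallah. Asymptotic properties of $AD(1,n)$ model and its maximum likelihood estimator. arXiv:2303.08467.
\bibitem{BDF2} M. Ben Alaya, H. Dahbi and H. Fathallah. On conditional least squares estimation for the $AD(1,n)$ model. arXiv:2406.07653, June 2024.
\bibitem{BP} B. Bolyog and G. Pap. On conditional least squares estimation for affine diffusions based on continuous time observations. arXiv:1703.02376.
\bibitem{CW} N. H. Chan and C. Z. Wei. Limiting distributions of least squares estimates of unstable autoregressive processes. \emph{Ann. Statist.} 16 (1988), 367--401.
\bibitem{DFS} D. Duffie, D. Filipovi\'c and W. Schachermayer. Affine processes and applications in finance. \emph{Ann. Appl. Probab.} 13 (2003), 984--1053.
\bibitem{KS} H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.} 37 (1966), 1463--1481.
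\bibitem{KP} T. G. Kurtz and P. Protter. Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Ann. Probab.} 19 (1991), 1035--1070.
\bibitem{LW} T. L. Lai and C. Z. Wei. Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. \emph{J. Multivariate Anal.} 13 (1983), 1--23.
\bibitem{Ni} B. Nielsen. Singular vector autoregressions with deterministic terms: strong consistency and lag order determination. Working paper, Nuffield College, Oxford, 2008.
\bibitem{NS} B. Ning and Y. Shimizu. Local asymptotic normality for CKLS drift parameters under high-frequency sampling. arXiv:2612.12611.
\bibitem{OR} L. Overbeck and T. Ryd\'en. Estimation in the Cox--Ingersoll--Ross model. \emph{Econometric Theory} 13 (1997), 430--461.
\bibitem{PM} P. C. B. Phillips and T. Magdalinos. Inconsistent VAR regression with common explosive roots. \emph{Econometric Theory} 29 (2013), 808--837.
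\bibitem{RY} D. Revuz and M. Yor. \emph{Continuous Martingales and Brownian Motion}. Third edition, Springer, 1999.
\end{thebibliography}
\end{document}
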